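# Exact transport with the Gibbs flow by changing the curve of distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{\pi_t\}_{t\in[0,1]}$ be a curve of smooth positive densities on $\mathbb R^d$, $d\ge2$, leading from a prior to a posterior. The Gibbs flow of Heng, Doucet and Pokern moves each coordinate of a sample so as to follow its own full conditional distribution, and in general it misses the posterior. We ask whether this error can be removed by changing the curve and leaving the velocity formula untouched. Between an independent prior and a dependent posterior, no curve makes the flow exact at all times, and no Gaussian curve makes it exact even at the terminal time. Nevertheless, every curve has an arbitrarily small perturbation, with the same endpoints and the same lower-dimensional marginals, along which the Gibbs flow ends exactly at the posterior. The terminal map can be any prescribed orientation-preserving diffeomorphism, such as the optimal transport map. We also consider curves that merely insert and delete Gaussian pseudo-observations of single coordinates. Their flows approximate every such diffeomorphism if and only if the posterior has a connected dependence graph and is not Gaussian.

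**Keywords:** Mass transport; Gibbs flow; Tempering; Pseudo-likelihood; Holonomy.

## 1 Introduction

Many Monte Carlo methods reach a posterior $\pi_1$ from a prior $\pi_0$ through a curve of intermediate distributions, most often $\pi_t\propto\pi_0L^{\lambda(t)}$ for a likelihood $L$ and a schedule $\lambda$. If samples could be moved along this curve deterministically, their importance weights would be constant. A velocity field that achieves this solves a $d$-dimensional partial differential equation and is rarely available.

Heng, Doucet and Pokern [15] replaced this equation by $d$ one-dimensional equations, one for each full conditional distribution. The resulting Gibbs flow needs only one-dimensional integrals. They observed that it is exact for independent components, bounded its error otherwise, and corrected it with weights and Markov kernels. In continuous time, the terminal map of this flow does not depend on the schedule $\lambda$. It does depend on the route taken through the space of distributions. Is there a route along which the approximation is exact?

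Earlier work on improving such flows enlarges the class of velocity fields. Arbel, Matthews and Doucet [6] learn the maps between successive distributions. Máté and Fleuret [16] and Maurais, Hosseini and Marzouk [17] tilt the curve, but they optimize a separate velocity field together with it. In our setting the curve is the only control. One scalar function has to steer $d$ coordinates through a fixed formula.

The problem is one of holonomy, in which a cyclic change of parameters produces a net displacement [20]. Agrachev and Caponigro [4] proved exact controllability on diffeomorphism groups when the available vector fields can be multiplied by arbitrary functions, which Gibbs velocity fields cannot. The closest results that we know are those of Abdelgalil and Georgiou for the minimal kinetic energy flow. They treated Gaussian curves [1], then proved on closed manifolds that optimal transport maps generate a dense group [2], and finally, by the Nash–Moser theorem, that they generate every diffeomorphism isotopic to the identity [3]. That flow is exact by construction, so its loops preserve the density. Here the loops must repair the density.

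Our main result, Theorem 1, says that they always can. It holds exactly and on all of $\mathbb R^d$, with perturbations that are as small as desired together with any finite number of spatial derivatives. The proof combines an explicit family of loops with generating functions [7] and Thurston's simplicity theorem [21]. Theorem 2 determines when loops with only $2d$ scalar parameters, which keep the conditional independence structure of the posterior, suffice for approximation. Among connected models, the exceptions are precisely the Gaussian ones.

Section 2 defines the flow along a general curve and gives two obstructions to exactness. Sections 3 and 4 present the two theorems, and Section 5 applies them to a Gaussian model and to a Cox process. Proofs are collected in the Appendix.

## 2 Gibbs flow along a general curve

### 2.1 Regular curves and flow maps

Throughout, $d\ge2$, smooth means $C^\infty$, and $\partial_i=\partial_{x_i}$. A curve of probability densities is *regular* if it satisfies the following condition.

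**A1.** (regularity) The function $(t,x)\mapsto\pi_t(x)$ is positive and smooth on $[0,1]\times\mathbb R^d$. For each $i$, its integrals over $x_i\le0$ and over $x_i\ge0$ are finite and smooth in $(t,x_{-i})$.

A density is regular if the constant curve is. Any two regular densities are joined by a regular curve, namely their mixtures. Writing $F_t(x_i|x_{-i})$ for the distribution function of the $i$th full conditional, the Gibbs velocity field of [15] with one-dimensional components is

$$
f_i(t,x)=-\frac{\partial_tF_t(x_i|x_{-i})}{\pi_t(x_i|x_{-i})},\qquad i=1,\dots,d. \tag{1}
$$

We call a regular curve *complete* if $\dot x=f(t,x)$ defines diffeomorphisms $\Phi_t$ of $\mathbb R^d$ for all $t\in[0,1]$. We then write $q_t=(\Phi_t)_\#\pi_0$.

Since (1) is linear in the time derivative, reparametrizing the curve reparametrizes the flow. Concatenating curves composes their terminal maps, and reversing a curve inverts its terminal map. Corners can always be smoothed by a reparametrization.

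We write $\mathrm{Diff}^+$ for the group of orientation-preserving diffeomorphisms of $\mathbb R^d$, with the topology of locally uniform convergence of all derivatives. For open $U$, $\mathrm{Diff}_c(U)$ denotes the diffeomorphisms joined to the identity by an isotopy with compact support in $U$. We use two classical facts.

- Every element of $\mathrm{Diff}^+$ is smoothly isotopic to the identity [18, §6].
- Any smooth positive probability density on $\mathbb R^d$ is mapped to any other by an element of $\mathrm{Diff}^+$ [13].

### 2.2 Importance weights and pseudo-likelihood

The error of the flow is governed by the ratio of the density to Besag's pseudo-likelihood [9],

$$
R_t(x)=\log\pi_t(x)-\sum_{i=1}^d\log\pi_t(x_i|x_{-i}).
$$

**Proposition 1.** *Along a complete curve, with $X_t=\Phi_t(X_0)$,*

$$
\log\frac{\pi_t(X_t)}{q_t(X_t)}=\int_0^t(\partial_sR_s)(X_s)\,ds. \tag{2}
$$

*Hence $q_t=\pi_t$ for all $t$ if and only if $R_t$ does not depend on $t$. If this holds and $\pi_0$ has independent components, then so does every $\pi_t$.*

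Identity (2) specializes the work formula for escorted dynamics [22]. The local error in [15, Proposition 4] equals $\pi_t|\partial_tR_t|$. The bound given there is therefore positive along every curve from an independent prior to a dependent posterior. Terminal exactness can only come from cancellation in (2).

### 2.3 Curves of Gaussian distributions

Within the Gaussian family such cancellation is impossible. The dual total correlation [14] of a density is $\mathcal B(\pi)=-\mathbb E_\pi[R]$. For $\pi=\mathcal N(m,Q^{-1})$ it equals $\frac12\log(\prod_iQ_{ii}/\det Q)$, which vanishes only if $Q$ is diagonal.

**Proposition 2.** *Let $\pi_k=\mathcal N(m_k,Q_k^{-1})$ for $k=0,1$, and put $\Delta=\mathcal B(\pi_1)-\mathcal B(\pi_0)$. The terminal maps of Gaussian curves from $\pi_0$ to $\pi_1$ are exactly the affine maps with determinant $\prod_i\{(Q_0)_{ii}/(Q_1)_{ii}\}^{1/2}$. Over these curves,*

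$$
\min\mathrm{KL}(q_1\,\|\,\pi_1)=\Delta+\frac d2\left(e^{-2\Delta/d}-1\right), \tag{3}
$$

*which is zero only if $\Delta=0$. Some Gaussian curve gives importance weights $\pi_1/q_1$ of finite variance if and only if $\Delta<\frac d2\log2$.*

## 3 An exact Gibbs flow

### 3.1 Perturbing a given curve

The obstruction of Proposition 2 disappears under arbitrarily small non-Gaussian perturbations, and no other obstruction to terminal exactness exists. We schedule the given curve to reach $\pi_1$ at time $1/2$ and remain there, which does not affect its terminal map.

**Theorem 1.** *Let $\{\pi_t\}$ be a regular curve, not necessarily complete, that is constant on $[1/2,1]$. Let $T\in\mathrm{Diff}^+$, let $r\in\mathbb N$, and let $\epsilon:\mathbb R^d\to(0,\infty)$ be continuous. There is a complete curve $\{\rho_t\}$ with $\rho_0=\pi_0$ and $\rho_1=\pi_1$ such that:*

1. *the terminal map of its Gibbs flow is $T$;*
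2. *$|\partial_x^\alpha\log(\rho_t/\pi_t)(x)|\le\epsilon(x)$ for all $t$, $x$ and $|\alpha|\le r$;*
3. *for every $t$, the densities $\rho_t$ and $\pi_t$ have the same $(d-1)$-dimensional marginals.*

Choose $T$ with $T_\#\pi_0=\pi_1$. The Gibbs flow along $\{\rho_t\}$ then turns prior samples into exact posterior samples, and the associated estimator of the marginal likelihood has zero variance. In particular $T$ can be the Brenier map, which is a diffeomorphism for such densities [10].

No tail condition on the velocity field is assumed, since the perturbation also prevents explosion. If the given curve is uniformly strongly log-concave, then taking $r=2$ and $\epsilon$ small makes the new curve so as well.

### 3.2 Loops with fixed marginals

Put $D=\partial_1\cdots\partial_d$ and $D_i=\prod_{j\ne i}\partial_j$. For compactly supported $\phi_t$, the function $D\phi_t$ integrates to zero along every coordinate line. If $\pi$ is regular and $\rho_t=\pi+D\phi_t>0$, the velocity field (1) of $\{\rho_t\}$ is therefore local:

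$$
f_i=-\frac{D_i\,\partial_t\phi_t}{\pi+D\phi_t}. \tag{4}
$$

Fix a bounded open set $U$, an integer $r$, and $0<\eta<\frac12\inf_U\pi$. An *admissible loop* is a function $\phi\in C_c^\infty((0,1)\times U)$ with $\sup_t\|D\phi_t\|_{C^r}<\eta$. The terminal maps of admissible loops form a subgroup $\mathcal H(U)$ of $\mathrm{Diff}_c(U)$.

**Proposition 3.** *For all such $\pi$, $U$, $r$ and $\eta$, we have $\mathcal H(U)=\mathrm{Diff}_c(U)$.*

The construction uses two devices. A *pump* moves the particles of a small box along one axis, by changing the density only away from the box. A *lens* is a small change of density inside the box, made while the particles are elsewhere.

We pump the particles out horizontally, install a lens, and pump them back. We then pump them out vertically, remove the lens, and pump them back. The net effect is the area-preserving map whose generating function is the lens. Installing a lens while the particles are inside it changes volumes, and this supplies the remaining maps.

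## 4 Gibbs flow with pseudo-observations

The perturbations in Theorem 1 may couple all coordinates. We now allow only Gaussian pseudo-observations of single coordinates, like the site factors of expectation propagation [19]:

$$
\pi^{m,\tau}(x)\propto\pi(x)\prod_{i=1}^d\exp\{-\tau_i(x_i-m_i)^2/2\},\qquad m_i\in\mathbb R,\ \tau_i\ge0. \tag{5}
$$

A *move* changes $(m_i,\tau_i)$ for a single $i$. This leaves the other full conditionals unchanged, so only $x_i$ moves, and it keeps its conditional quantile. The flow map of a move is thus

$$
x_i\longmapsto F_{\rm new}^{-1}\big(F_{\rm old}(x_i|x_{-i})\,\big|\,x_{-i}\big). \tag{6}
$$

It needs no time discretization, and its Jacobian determinant is a ratio of two full conditional densities. Let $\mathcal G(\pi)$ be the group of maps given by finite sequences of moves that begin and end at $\tau=0$. The *dependence graph* of $\pi$ joins $i\ne j$ when $\partial_i\partial_j\log\pi\not\equiv0$.

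**Theorem 2.** *Suppose that the density $\pi$ satisfies:*

**A2.** (tail decay) *$\pi$ is positive and smooth, and it decays with all its derivatives faster than any power of $|x|$.*

*Then $\mathcal G(\pi)$ is dense in $\mathrm{Diff}^+$ if and only if the dependence graph is connected and $\pi$ is not Gaussian. In that case, for every smooth positive probability density $q$,*

$$
\inf_{\Phi\in\mathcal G(\pi)}\|\Phi_\#q-\pi\|_{\rm TV}=0.
$$

Here $q$ may be the prior, or the output of the Gibbs flow along a tempering curve. The proof examines very precise pseudo-observations. To first order, each edge of the graph generates rotations and translations, and any departure from Gaussianity contributes a quadratic vector field.

Passing from these fields to all diffeomorphisms follows the method of Andersén and Lempert [5]. Related generation results for neural differential equations appear in [11, 23]. We give the short argument needed here in full.

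## 5 Applications

### 5.1 A bivariate Gaussian model

Let $\pi_0=\mathcal N(0,I_2)$ and $L(x)=\exp\{-\frac n2(x_1^2+2cx_1x_2+x_2^2)\}$ with $0<c<1$. Along the tempering curve, equation (7) below can be integrated explicitly. The product of the posterior precision and the covariance of $q_1$ has eigenvalues

$$
\{1+n(1\pm c)\}\,(1+n)^{-(1\pm c)}\,e^{\mp cn/(1+n)}.
$$

Thus $\mathrm{KL}(q_1\|\pi_1)$ grows like $n^c$, whereas the optimum (3) stays bounded. For $n=100$ and $c=0.9$, the formulas give the following values.

| Curve | $\mathrm{KL}(q_1\Vert\pi_1)$ | Variance of weights |
|---|---|---|
| Tempering, with any schedule | 8.25 | infinite |
| Best Gaussian curve | 0.24 | infinite |
| Log-concave curve from Theorem 1 | 0 | 0 |

For this prior, every Gaussian curve gives infinite variance as soon as the posterior correlation is at least $\sqrt3/2$ in absolute value.

### 5.2 Log-Gaussian Cox point processes

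The Cox process posterior of [15] has a Gaussian prior with covariance $\Sigma_0$ and a likelihood $\prod_j\exp(x_jy_j-ae^{x_j})$. It satisfies A2 and is not Gaussian. Its dependence graph is that of $\Sigma_0^{-1}$, which is connected because $\Sigma_0$ has no zero entry. At each spatial resolution, Theorem 2 therefore gives finitely many updates (6) that transport the prior to within any prescribed total variation distance of the posterior.

Both theorems are existence results. The curves depend on the map to be realized, and we do not bound their length or the number of moves. They show that the Gibbs velocity formula imposes no limit on terminal accuracy, but they do not provide an efficient way to find a good curve.

## Appendix A. Obstructions to exactness

*Proof of Proposition 1.* Multiplying (1) by $\pi_t(x_i|x_{-i})$ and differentiating in $x_i$ gives

$$
\partial_if_i+f_i\,\partial_i\log\pi_t=-\partial_t\log\pi_t(x_i|x_{-i}).
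$$

By Liouville's formula, the time derivative of $\log\pi_t(X_t)+\log\det\nabla\Phi_t(X_0)$ is therefore $(\partial_tR_t)(X_t)$. Since $q_t(X_t)\det\nabla\Phi_t(X_0)=\pi_0(X_0)$, we obtain (2). The equivalence follows because each $\Phi_t$ is onto.

If $\pi_0$ is a product and $R_t$ is constant in $t$, then $R_t=0$. Now

$$
-R_t=\sum_i\log\frac{\pi_t(x_i|x_{-i})}{\pi_t(x_i|x_{1:i-1})},
$$

and the expectation of each term under $\pi_t$ is an averaged Kullback–Leibler divergence. All of these must vanish. Hence $\pi_t(x_i|x_{-i})$ does not depend on $x_j$ for $j>i$. All mixed derivatives of $\log\pi_t$ are then zero, so $\pi_t$ is a product. ∎

*Proof of Proposition 2.* Along a curve $\mathcal N(m,Q^{-1})$, put

$$
a_i=\tfrac12\log Q_{ii},\qquad C_{ij}=e^{-a_i-a_j}Q_{ij},\qquad y_i=e^{a_i}(x_i-m_i).
$$

Then $F(x_i|x_{-i})$ is the standard normal distribution function evaluated at $(Cy)_i$. At fixed $x$, the time derivative of $y_j$ is $\zeta_j=\dot a_jy_j-e^{a_j}\dot m_j$. So (1) reads $e^{a_i}f_i=-(\dot Cy+C\zeta)_i$, and trajectories satisfy

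$$
\dot y=-\dot Cy-(C-I)\zeta. \tag{7}
$$

This equation is affine in $y$, and its linear part has zero diagonal. It therefore preserves volume in $y$, which gives the stated determinant.

For the converse, by concatenation it suffices to show that loops at $\mathcal N(0,I)$ produce every affine map of determinant one. Let $E_{ij}$ be the matrix units, and for $i\neq j$ put $N=E_{ij}+E_{ji}$ and $P=e^{-N/2}$. Consider the following loop:

1. move $C$ linearly from $I$ to $I+N/2$;
2. move $a_j$ from $0$ to $s\in\mathbb R$;
3. return $C$ to $I$;
4. return $a_j$ to $0$.

By (7), its terminal map is $P^{-1}(I-\frac s2E_{ij})P$. These maps and those with $i,j$ exchanged generate $SL_2$ in the $(i,j)$ plane. Varying the plane gives $SL_d$. Moving $m_j$ instead of $a_j$ gives the translation by $\frac s2P^{-1}e_i$, and conjugating by $SL_d$ gives all translations.

The attainable laws $q_1$ are thus exactly the Gaussians whose covariance $\Sigma$ satisfies $\det(Q_1\Sigma)=e^{-2\Delta}$. Let $\mu_k$ be the eigenvalues of $Q_1\Sigma$. With matching means, the divergence is $\frac12\sum_k(\mu_k-1-\log\mu_k)$. This is smallest when all $\mu_k=e^{-2\Delta/d}$, which gives (3).

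Finally, $\int\pi_1^2/q_1<\infty$ if and only if every $\mu_k>1/2$. This can be arranged exactly when $e^{-2\Delta}>2^{-d}$. ∎

## Appendix B. Loops with fixed marginals

This appendix proves Proposition 3. We use the following results, for which see [21] and [8, Chapter 2].

- *Thurston's theorem.* If $W$ is connected and open, the group $\mathrm{Diff}_c(W)$ is simple.
- *Fragmentation.* For any open cover of $U$, the group $\mathrm{Diff}_c(U)$ is generated by the groups $\mathrm{Diff}_c(W)$ with $W$ in the cover.

Write $\mathcal H=\mathcal H(U)$. It suffices to show that each point of $U$, which we take as the origin, has a neighbourhood $W$ with $\mathrm{Diff}_c(W)\subset\mathcal H$.

Below, "$w$ near the identity" means that $w$ is defined on a given closed cube centred at the origin and lies in a suitable $C^\infty$-neighbourhood of the identity there. The objects constructed from $w$ live on smaller cubes that do not depend on $w$, and they depend continuously on $w$.

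Call a class of maps *realizable* if, whatever the given cube, there is a neighbourhood of the origin on which each member of the class near the identity coincides with an element of $\mathcal H$. Compositions of a bounded number of near-identity maps from realizable classes can be realized in the same way, after shrinking the neighbourhood.

Put

$$
j_w=\log\frac{(\pi\circ w)\det\nabla w}{\pi},\qquad\text{so that}\qquad j_{w'\circ w}=j_{w'}\circ w+j_w.
$$

We say that $w$ preserves $\pi$ if $j_w=0$.

**Step 1: pumps.** Fix a cube $K=[-c,c]^d\subset U$ and $\chi\in C_c^\infty(U)$ equal to one near $K$. Put $\phi^i=-a\chi\prod_{j\ne i}x_j$. On $K$ we have

$$
D\phi^i=0,\qquad D_k\phi^i=-a\,\delta_{ik}.
$$

Take $a>0$ so small that $\|D\phi^i\|_{C^r}<\eta/2$ for all $i$ and $2a/\min_K\pi<c/4$. Let $B=(-\delta,\delta)^d$, where $\delta=a/(3\max_K\pi)$.

For $\psi,\psi'\in C_c^\infty(B)$ with $\|D\psi\|_{C^r},\|D\psi'\|_{C^r}<\eta/2$, let $\mathsf M_i(\psi,\psi')$ be the piecewise linear path

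$$
\psi\ \longrightarrow\ \psi+\phi^i\ \longrightarrow\ \psi'+\phi^i\ \longrightarrow\ \psi',
$$

with each leg taking unit time. It respects the bound required of admissible loops.

Follow a particle that starts at $x\in B$. By (4), its velocity on the first leg is $a\,e_i/(\pi+D\psi)$. The speed lies between $2\delta$ and $c/4$, so the particle leaves $B$ and stays in $K$. On the second leg the velocity field is supported in $B$, and the particle rests. On the third leg its velocity is $-a\,e_i/(\pi+D\psi')$, and it again stays in $K$.

Let $\Pi_i(x)=\int_0^{x_i}\pi\,dx_i$. The function $\Pi_i+D_i\psi$ has $x_i$-derivative $\pi+D\psi$, so it increases by $a$ on the first leg. Likewise $\Pi_i+D_i\psi'$ decreases by $a$ on the third. The two functions agree outside $B$. The final position $\hat x$ is therefore the unique solution in $K$ of

$$
\hat x_{-i}=x_{-i},\qquad(\Pi_i+D_i\psi')(\hat x)=(\Pi_i+D_i\psi)(x). \tag{8}
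$$

Note also that $\partial_t\rho_t=0$ at the position of the particle throughout this path.

**Step 2: maps that preserve $\pi$ and move only two coordinates are realizable.** Take these to be the first two coordinates, call them $(x,y)$, and treat the others as parameters. Write $w(x,y)=(x',y')$. For $w$ near the identity, $(x',y)$ are coordinates near the origin. Consider the form

$$
\omega=\{\Pi_2(x',y')-\Pi_2(x',y)\}\,dx'+\{\Pi_1(x,y)-\Pi_1(x',y)\}\,dy.
$$

Since $w$ preserves $\pi$,

$$
d\omega=\pi(x,y)\,dx\wedge dy-\pi(x',y')\,dx'\wedge dy'=0.
$$

Hence $\omega=du$ for a function $u(x',y)$ that vanishes at $(0,0)$ and is smooth in the parameters. It is zero when $w$ is the identity.

Integrate $u$ from zero in each of $x_3,\dots,x_d$, and multiply by a fixed cutoff. This gives a small $\psi\in C_c^\infty(B)$ with $\partial_3\cdots\partial_d\psi=u$ near the origin, where consequently $D_1\psi=\partial_2u$ and $D_2\psi=\partial_1u$.

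By (8) and the $dy$ coefficient of $\omega$, the path $\mathsf M_1(0,\psi)$ sends $(x,y)$ to $(x',y)$. By (8) and the $dx'$ coefficient, $\mathsf M_2(\psi,0)$ sends $(x',y)$ to $(x',y')$. Their concatenation is an admissible loop that realizes $w$.

**Step 3: maps that preserve $\pi$ are realizable.** We use a splitting like that of [12], based on the following fact.

$(*)$ Let $\mu$ be a smooth positive density near the origin, and let $h$ be a function near $x_1$. There is a $\mu$-preserving map near the identity that moves only $x_1,x_2$ and has first component $h$.

To construct it, first apply $A(x)=(h(x),x_2,\dots,x_d)$. Then replace $x_2$ by the value $x_2'$ for which $\int_0^{x_2'}\mu\,dx_2=\int_0^{x_2}A_\#\mu\,dx_2$. This second map carries $A_\#\mu$ back to $\mu$.

Now let $w$ preserve $\pi$. By $(*)$ there is a map $w^1$ as in Step 2 with the same first component as $w$. The map $w\circ(w^1)^{-1}$ preserves $\pi$ and leaves $x_1$ unchanged. Repeating the argument with the pairs $(x_2,x_3),(x_3,x_4),\dots$ writes $w$ as a composition of $d-1$ maps covered by Step 2.

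**Step 4: all maps are realizable.** Take a small $\psi\in C_c^\infty(B)$ equal to $\frac b2x_1^2x_2\cdots x_d$ near the origin, with $b\ne0$. Let $g\in\mathcal H$ be the terminal map of the segment $0\to\psi$ followed by $\mathsf M_1(\psi,0)$.

Near the origin, $D\psi=bx_1$ and $D_k\psi=O(|x|^2)$ for every $k$. Trajectories on the first segment therefore satisfy $X_s=x+O(|x|^2)$, and (8) shows that $g(0)=0$.

The marginals are fixed along the loop, so $\partial_tR_t=-(d-1)\partial_t\log\rho_t$. By the last remark of Step 1, only the first segment contributes to (2). Thus

$$
j_g(x)=-(d-1)\int_0^1\frac{D\psi}{\pi+sD\psi}(X_s)\,ds=-\frac{(d-1)b}{\pi(0)}\,x_1+O(|x|^2).
$$

In particular, $(j_g,x_2,\dots,x_d)$ is a chart centred at the origin.

For $w$ near the identity, $j_{g\circ w}$ is near $j_g$. Applying $(*)$ in this chart gives a $\pi$-preserving map $v$ near the identity with $j_g\circ v=j_{g\circ w}$. Then $j_{g\circ v}=j_{g\circ w}$, so

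$$
v'=g\circ w\circ v^{-1}\circ g^{-1}
$$

preserves $\pi$ and is near the identity. Step 3 applies to $v$ and $v'$, and $w=g^{-1}\circ v'\circ g\circ v$.

**Step 5: conclusion.** By Step 4 there is an open cube $W\subset K$ centred at the origin such that every $w\in\mathrm{Diff}_c(W)$ near the identity agrees on $W$ with some $h\in\mathcal H$. We have no information about $h$ outside $W$. However, for $k$ in the group $\mathcal K=\mathcal H\cap\mathrm{Diff}_c(W)$,

$$
w\circ k\circ w^{-1}=h\circ k\circ h^{-1}\in\mathcal K,
$$

because both sides are the identity outside $w(W)=h(W)=W$.

Such maps $w$ generate $\mathrm{Diff}_c(W)$, as one sees by subdividing an isotopy. Hence $\mathcal K$ is a normal subgroup. It is nontrivial, since the construction of $g$ can be carried out with $W$ in place of $U$. Thurston's theorem gives $\mathcal K=\mathrm{Diff}_c(W)$. ∎

## Appendix C. Exact transport on $\mathbb R^d$

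This appendix proves Theorem 1.

**Step 1: simultaneous perturbations.** For each bounded open $U$, choose $\eta(U)<\frac12\inf_{t,\,x\in U}\pi_t(x)$ so small that $\pi_t+h$ satisfies property 2, for every $t$, whenever $h\in C_c^\infty(U)$ and $\|h\|_{C^r}<\eta(U)$.

We take $\rho_t=\pi_t+D\phi_t$. On each of three successive time intervals, $\phi$ will be a sum of terms compactly supported in the members $U_k$ of a locally finite family of disjoint bounded open sets. The term in $U_k$ will obey the bound $\eta(U_k)$ and vanish near the ends of the interval.

Then $|D\phi_t|\le\pi_t/2$. Dominated convergence gives $\int_{-\infty}^{x_i}D\phi_t\,dx_i=D_i\phi_t$, and the integral over the whole line is zero. So $\{\rho_t\}$ is regular and has properties 2 and 3. If $f$ is the Gibbs velocity field of $\{\pi_t\}$, that of $\{\rho_t\}$ is

$$
f_i^\rho=\frac{\pi_tf_i-D_i\partial_t\phi_t+D_i\phi_t\;\partial_t\log\pi_t(x_{-i})}{\rho_t}. \tag{9}
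$$

This expression is local in $\phi$, so the terms do not interact.

**Step 2: preventing explosion on $[0,1/2]$.** For $k\ge1$, put $\delta_k(x)=\big||x|-4k\big|$ and $A_k=\{\delta_k<2\}$. Let $V_k>0$ bound $|f|$ on $[0,1/2]\times\overline{A_k}$. Choose times $t_1<\dots<t_n$ that cut $[0,1/2]$ into intervals shorter than $1/(2V_k)$.

By Proposition 3, for each $j$ there is an admissible loop $\phi^j$ at $\pi_{t_j}$, supported in $A_k$, whose terminal map sends $\{\delta_k\le1\}$ into $\{\delta_k<1/4\}$. Run this loop during $[t_j,t_j+\tau]$, that is, use $\phi^j_{(t-t_j)/\tau}$.

In the rescaled time $(t-t_j)/\tau$, the field (9) converges uniformly on $\overline{A_k}$, as $\tau\to0$, to the field (4) of the loop. The limit is Lipschitz and compactly supported in $A_k$. For small $\tau$, depending on $k$, Gronwall's lemma shows that a particle entering this time window in $\{\delta_k\le1\}$ stays in $A_k$ and leaves the window in $\{\delta_k<1/2\}$.

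Between windows, the particle travels less than $1/2$. Every trajectory that starts on the sphere $\{|x|=4k\}$ therefore remains in $A_k$ up to time $1/2$. We carry out this construction for all $k$.

Now fix $k$, and cut off the velocity field outside the ball of radius $4k+2$. The resulting global flow keeps the sphere $\{|x|=4k\}$ inside $A_k$. At each time, the image of the ball of radius $4k$ therefore lies within the ball of radius $4k+2$ and contains the ball of radius $4k-2$. The cutoff does not affect these trajectories. Letting $k\to\infty$ shows that $\Phi_t$ is everywhere defined and onto. Hence $\Phi_t\in\mathrm{Diff}^+$ for $t\le1/2$.

**Step 3: prescribing the terminal map.** Let $S=T\circ\Phi_{1/2}^{-1}$, and let $S_t$ be a smooth isotopy from the identity to $S$. The map $(t,x)\mapsto S_t(x)$ is proper. We can therefore choose shells $K_k=\{r_k\le|x|\le r_k+1\}$, with $r_k$ increasing so quickly that the traces $\bigcup_tS_t(K_k)$ lie in a locally finite family of disjoint bounded open sets $U_k$.

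Multiply the velocity field of $S_t$ by a sum of cutoffs, the $k$th supported in $U_k$ and equal to one on the $k$th trace. Call the resulting flow $S_t'$. Then $S_1'$ acts on each $U_k$ by an element of $\mathrm{Diff}_c(U_k)$, and it is the identity elsewhere.

The isotopy $S_t''=(S_t')^{-1}\circ S_t$ is the identity on every $K_k$. It therefore restricts to a compactly supported isotopy of each component of the complement of the spheres $\{|x|=r_k+\frac12\}$. These components are also bounded, disjoint and locally finite.

Apply Proposition 3 at $\pi_1$ in each of these sets. Run the loops for $S_1''$ simultaneously during $[1/2,3/4]$, and those for $S_1'$ during $[3/4,1]$. The flow is complete because each set is invariant. Its terminal map is $S_1'\circ S_1''\circ\Phi_{1/2}=T$. ∎

## Appendix D. Pseudo-observations

This appendix proves Theorem 2. If the dependence graph is disconnected, then $\pi$ factorizes over two groups of coordinates, and every element of $\mathcal G(\pi)$ acts on these groups separately. If $\pi$ is Gaussian, then so is every density (5), and $\mathcal G(\pi)$ consists of affine maps by Proposition 2. In neither case is the group dense.

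Assume from now on that the graph is connected and that $\pi$ is not Gaussian. Write $\ell=\log\pi$, and let $\mathsf n$ and $\mathsf N$ be the standard normal density and distribution function.

**Step 1: infinitely precise observations.** When all $\tau_i>0$, describe the state by $s=(m,\sigma)$ with $\sigma_i=\tau_i^{-1/2}$. Use coordinates $\xi$ defined by $x_i=m_i+\sigma_i\xi_i$. Let $P_i^s$ be the diffeomorphism that replaces $\xi_i$ by

$$
\mathsf N^{-1}\left(\frac{\int_{-\infty}^{\xi_i}\mathsf n(z)\,\pi(m_i+\sigma_iz,x_{-i})\,dz}{\int_{\mathbb R}\mathsf n(z)\,\pi(m_i+\sigma_iz,x_{-i})\,dz}\right). \tag{10}
$$

By (6), a move from $s$ to $s'$ in coordinate $i$ acts as $(P_i^{s'})^{-1}\circ P_i^s$.

By A2, both $P_i^s$ and its inverse are jointly smooth in $(s,\xi)$ for $\sigma\in[0,\infty)^d$. We use the same formula to define moves when some $\sigma_i$ vanish. If $\sigma_i=0$, then $P_i^s$ is the identity. All states with $\sigma=0$ are thus joined by moves that act trivially.

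Let $\Gamma$ be the closure in $\mathrm{Diff}^+$ of the group generated by sequences of moves that begin and end at $\sigma=0$. Fix a sequence of moves from $\tau=0$ to $\sigma=0$ that passes through $\sigma=(1,\dots,1)$, and conjugate by it. Replacing each $\sigma_i$ by $\max(\sigma_i,\iota)$ and letting $\iota\downarrow0$ shows that this conjugate of $\Gamma$ lies in the closure of $\mathcal G(\pi)$. It therefore suffices to prove $\Gamma=\mathrm{Diff}^+$.

**Step 2: a Lie algebra.** Let $\mathfrak g$ be the set of smooth vector fields $V$ such that each flow map $e^{tV}$ is a $C^\infty$ limit of elements of $\Gamma$ on every compact set where it is defined.

Suppose that maps $W_\eta$ are approximable in this way and that $W_\eta=\mathrm{id}+\eta V+o(\eta)$ as $\eta\downarrow0$, locally with all derivatives. Then $(W_{t/n})^n\to e^{tV}$, by the convergence of consistent one-step methods applied to the equation and its variational equations. Taking inverses handles negative times, so $V\in\mathfrak g$.

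Applying this to products and commutators of flows shows that $\mathfrak g$ is a Lie algebra. It is closed under locally smooth convergence, by continuous dependence of flows on their fields.

**Step 3: two loops.** Fix $m$ and $i\ne j$, start from $\sigma=0$, and write $(u,v)=(\xi_i,\xi_j)$. From here on $\sigma>0$ denotes a scalar. Let $p(u;y)$ be the value of (10) when $\sigma_i=\sigma$ and $x_{-i}=(m+ye_j)_{-i}$. Define

$$
X=p(\cdot\,;0)^{-1},\qquad k(y)=\partial_j\ell(m+ye_i),
$$

$$
\alpha(u)=\partial_yp(X(u);0),\qquad\beta(u)=k(\sigma X(u))-k(0).
$$

For the first loop, raise $\sigma_i$ to $\sigma$, increase $m_j$ by $\eta$, lower $\sigma_i$ to zero, and restore $m_j$. This sends $u$ to

$$
p(X(u);\eta)=u+\eta\,\alpha(u)+O(\eta^2).
$$

For the second loop, raise $\sigma_i$ to $\sigma$, raise $\sigma_j$ to $\eta$, lower $\sigma_i$ to zero, and lower $\sigma_j$ to zero. When $\sigma_j=\eta$ and $x_i=m_i+y$, the analogue of (10) for coordinate $j$ is $v-\eta k(y)+O(\eta^2)$. The four moves therefore give, in turn and up to $O(\eta^2)$,

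$$
u\mapsto X(u),\qquad v\mapsto v+\eta k(\sigma X(u)),\qquad X(u)\mapsto u+\eta v\,\alpha(u),
$$

and finally the subtraction of $\eta k(0)$ from the second coordinate. By Step 2,

$$
\alpha(u)\,\partial_u\in\mathfrak g,\qquad v\,\alpha(u)\,\partial_u+\beta(u)\,\partial_v\in\mathfrak g. \tag{11}
$$

Since $\mathfrak g$ is a closed linear space, it also contains every Taylor coefficient of these fields at $\sigma=0$.

**Step 4: expansion in $\sigma$.** Denote the coefficients of $\sigma^n$ by $X_n$, $\alpha_n$ and $\beta_n$. They are polynomials in $u$, as in the Cornish–Fisher expansion. Indeed, the integral over $(-\infty,u]$ of $\mathsf n$ times a polynomial of zero Gaussian mean is $\mathsf n$ times a polynomial. Moreover, each $\mathsf n^l\cdot(\mathsf N^{-1})^{(l)}\circ\mathsf N$ is a polynomial.

Differentiating $\mathsf N(p)$ in $y$ and substituting $z=X(u)$ gives $\mathsf n(u)\alpha(u)=\int_{-\infty}^u(\beta-\bar\beta)\,\mathsf n$, where $\bar\beta=\int\beta\,\mathsf n$. Hence

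$$
\alpha_n'-u\,\alpha_n=\beta_n+\text{const}. \tag{12}
$$

In particular, $\deg\alpha_n=\deg\beta_n-1$ whenever $\beta_n$ is not constant.

The change of variables formula for $X$ reads

$$
\log X'-\tfrac12X^2+\ell(m+\sigma Xe_i)=-\tfrac12u^2+\text{const}(\sigma).
$$

Here $X_0=u$. Suppose that $\deg X_l\le l-1$ for $1\le l<n$. The coefficient of $\sigma^n$ then says that $X_n'-uX_n+\partial_i^n\ell(m)\,u^n/n!$ has degree less than $n$. By induction,

$$
X_n=\frac{\partial_i^n\ell(m)}{n!}\,u^{n-1}+\text{terms of lower degree}. \tag{13}
$$

At first order, $\beta_1=k'(0)u$ and $\alpha_1=-k'(0)$, where $k'(0)=\partial_i\partial_j\ell(m)$. By (11), each edge of the dependence graph contributes $\partial_u$ and $u\partial_v-v\partial_u$ to $\mathfrak g$. The graph is connected, so $\mathfrak g$ contains all infinitesimal translations and rotations. Consequently $\Gamma$ contains the rotations, and $\mathfrak g$ is invariant under them.

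**Step 5: a quadratic field.** We claim that $\mathfrak g$ contains $u\partial_u$ and $u^2\partial_u$ for some coordinate $u$. Note first that once $u\partial_u\in\mathfrak g$, rotation invariance puts every linear vector field in $\mathfrak g$.

*Case 1: $k''(0)=\partial_i^2\partial_j\ell(m)\ne0$ for some $m$ and $i\ne j$.* By (13) and (12),

$$
\beta_2=\tfrac12k''(0)u^2+\text{const},\qquad\alpha_2=-\tfrac12k''(0)u.
$$

So (11) gives $u\partial_u\in\mathfrak g$ and $V=u^2\partial_v-uv\partial_u\in\mathfrak g$. Since $[u\partial_u,V]=2u^2\partial_v$, we obtain $uv\partial_u\in\mathfrak g$. A quarter turn gives $uv\partial_v\in\mathfrak g$. Finally,

$$
u^2\partial_u=[u\partial_v,\,uv\partial_u]+uv\partial_v\in\mathfrak g.
$$

*Case 2: $\partial_i^2\partial_j\ell\equiv0$ for all $i\ne j$.* Then $\partial_i^2\ell$ depends only on $x_i$, and $\partial_i\partial_j\ell$ depends on neither $x_i$ nor $x_j$.

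Suppose that every $\partial_i^4\ell$ vanished identically. Then $\ell$ would be a polynomial, and integrability along coordinate lines would make each $\partial_i^2\ell$ a negative constant. Integrability over coordinate planes would give $(\partial_i\partial_j\ell)^2<\partial_i^2\ell\;\partial_j^2\ell$. The polynomials $\partial_i\partial_j\ell$ would be bounded, hence constant, and $\pi$ would be Gaussian.

Therefore $\partial_i^4\ell\not\equiv0$ for some $i$. Let $j$ be a neighbour of $i$. The functions $\partial_i^4\ell$ and $\partial_i\partial_j\ell$ depend on disjoint sets of variables, so both are nonzero at some $m$.

The function $k$ is now affine, so $\beta_5=k'(0)X_4$. This has degree three by (13), and $\alpha_5$ has degree two by (12). Taking brackets of $\alpha_5\partial_u$ with $\partial_u$ proves the claim.

**Step 6: conclusion.** We now write $\partial_i=\partial_{\xi_i}$. By rotation invariance, $\mathfrak g$ contains all affine fields and every $\xi_i^2\partial_i$. For $j\ne i$, it contains $\xi_i\xi_j\partial_i=\frac12[\xi_j\partial_i,\xi_i^2\partial_i]$.

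Let $M$ be a monomial that does not involve $\xi_i$. The identities

$$
[M\partial_i,\,\xi_i\xi_j\partial_i]=M\xi_j\,\partial_i,\qquad[M\partial_i,\,\xi_i^2\partial_i]=2M\xi_i\,\partial_i
$$

show, by induction on the degree, that all $M\partial_i$ and $M\xi_i\partial_i$ lie in $\mathfrak g$. Next,

$$
\xi_i^n\partial_i=[\xi_i^n\partial_j,\,\xi_j\partial_i]+n\,\xi_i^{n-1}\xi_j\,\partial_j,\qquad[M\partial_i,\,\xi_i^{n+1}\partial_i]=(n+1)M\xi_i^n\,\partial_i.
$$

So $\mathfrak g$ contains all polynomial vector fields and, being closed, all smooth ones.

Any $T\in\mathrm{Diff}^+$ is the endpoint of an isotopy. Freezing its velocity field on short time intervals approximates $T$ on compact sets by compositions of flows of fields in $\mathfrak g$. Hence $\Gamma=\mathrm{Diff}^+$, and $\mathcal G(\pi)$ is dense.

For the last assertion, choose $T\in\mathrm{Diff}^+$ with $T_\#q=\pi$, and $\Phi_n\in\mathcal G(\pi)$ converging to $T$. The densities $(\pi\circ\Phi_n)\det\nabla\Phi_n$ converge pointwise to $q$. Scheffé's lemma gives

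$$
\|(\Phi_n)_\#q-\pi\|_{\rm TV}=\|q-(\Phi_n^{-1})_\#\pi\|_{\rm TV}\to0.\qquad∎
$$

## References

[1] M. Abdelgalil and T. T. Georgiou. The holonomy of optimal mass transport: the Gaussian-linear case. arXiv:2408.14707, 2024.

[2] M. Abdelgalil and T. T. Georgiou. The holonomy of optimal mass transport: the smooth case. arXiv:2608.15585, 2026.

[3] M. Abdelgalil and T. T. Georgiou. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180, 2026.

[4] A. A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré C*, 26, 2009.

[5] E. Andersén and L. Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.*, 110, 1992.

[6] M. Arbel, A. G. D. G. Matthews and A. Doucet. Annealed flow transport Monte Carlo. *ICML*, 2021.

[7] V. I. Arnold. *Mathematical Methods of Classical Mechanics*. Springer, 1989.

[8] A. Banyaga. *The Structure of Classical Diffeomorphism Groups*. Kluwer, 1997.

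[9] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24, 1975.

[10] D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 39, 2019.

[11] C. Cuchiero, M. Larsson and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.*, 2, 2020.

[12] K. Feng and Z. Shang. Volume-preserving algorithms for source-free dynamical systems. *Numer. Math.*, 71, 1995.

[13] R. E. Greene and K. Shiohama. Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. *Trans. Amer. Math. Soc.*, 255, 1979.

[14] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36, 1978.

[15] J. Heng, A. Doucet and Y. Pokern. Gibbs flow for approximate transport with applications to Bayesian computation. *J. R. Stat. Soc. B*, 83, 2021. arXiv:1509.08787.

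[16] B. Máté and F. Fleuret. Learning interpolations between Boltzmann densities. arXiv:2301.07388, 2023.

[17] A. Maurais, B. Hosseini and Y. Marzouk. Learning paths for dynamic measure transport: a control perspective. arXiv:2511.03797, 2025.

[18] J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

[19] T. P. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.

[20] A. Shapere and F. Wilczek. Geometry of self-propulsion at low Reynolds number. *J. Fluid Mech.*, 198, 1989.

[21] W. Thurston. Foliations and groups of diffeomorphisms. *Bull. Amer. Math. Soc.*, 80, 1974.

[22] S. Vaikuntanathan and C. Jarzynski. Escorted free energy simulations: improving convergence by reducing dissipation. *Phys. Rev. Lett.*, 100, 2008.

[23] *Universal approximation by neural flows with separation structure*. arXiv:2612.39034, 2026.
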